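# Sharp error bounds for finite-dimensional monotone split variational inequalities with piecewise polynomial operators and constraints, and rates for the half-space Tseng method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable finite-dimensional variational inequalities whose operator is monotone on the whole space and piecewise polynomial of degree $d$, with polyhedral pieces. The feasible set is defined by differentiable convex piecewise polynomial inequalities whose degrees have product $E$. We prove that the natural residual gives an error bound on bounded sets with exponent $1/((d+1)E-1)$. This exponent is optimal, does not depend on the dimension, and requires no constraint qualification. We also determine the optimal exponent for the split problem.

We then analyse the half-space Tseng method for the bilevel split problem, assuming small step sizes and a Slater point for each feasible set. Let $N=(d+1)E_1E_2$, where $E_1,E_2$ are the products for the two sets. Without the upper level, the method converges at rate $O(n^{-1/(N-2)})$, and linearly if $N=2$. With a strongly monotone Lipschitz upper level, it approaches the lower-level solution set at rate $O(n^{-1/(N-1)})$ and the bilevel solution at rate $O(n^{-1/(2N-2)})$. The first two orders are attained with one nonlinear constraint in each space.

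**Keywords:** Bilevel split variational inequality problem, Hölder error bound, half-space projection, rate of convergence

**MSC Classification:** 47H05, 47J25, 65K15, 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $B:H_1\to H_1$. The variational inequality problem (VIP) is:

$$\text{Find } x\in C \text{ such that } \langle Bx,y-x\rangle\ge0\quad\text{for all } y\in C. \tag{1}$$

We denote its solution set by $VI(C,B)$. Censor, Gibali and Reich [2] coupled (1) with a second problem $VI(Q,A)$ in a space $H_2$, through a linear map $T:H_1\to H_2$. Their split problem (SVIP) has the solution set

$$\Gamma=\{x\in VI(C,B): Tx\in VI(Q,A)\}. \tag{2}$$

Anh, Anh and Muu [3] added a strongly monotone operator $F$ and studied the bilevel split problem (BSVIP):

$$\text{Find } p^*\in\Gamma \text{ such that } \langle Fp^*,x-p^*\rangle\ge0\quad\text{for all } x\in\Gamma. \tag{3}$$

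Huy et al. [4] solved (3) by combining Tseng's method [5] with hybrid steepest descent [6]. Their method projects onto $C$ and $Q$. When $C=\{x:k(x)\le0\}$, an idea of Fukushima [7], developed further in [8], replaces $C$ by a half-space. The Tseng step from $x$ to $z$ then becomes

$$\begin{cases}C(x)=\{y:k(x)+\langle k'(x),y-x\rangle\le0\},\\ y=P_{C(x)}(x-\lambda Bx),\\ z=y-\lambda(By-Bx).\end{cases} \tag{4}$$

Rabie, Olona and Ali [1] recently used (4) in both spaces. They give a strong convergence theorem for (3) under a smallness condition on the Lagrange multipliers, and they leave open whether the rate is linear.

Rates are usually derived from an *error bound of order $q$*, that is, an inequality

$$\operatorname{dist}(x,VI(C,B))^q\le K\,r_B(x),\qquad r_B(x)=\|x-P_C(x-Bx)\|, \tag{5}$$

valid on bounded sets. For piecewise affine $B$ and polyhedral $C$, Robinson's theorem [9] gives $q=1$, which leads to linear convergence [10]. Beyond that case there are two difficulties.

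First, the explicit orders for general polynomial problems grow exponentially with the dimension [11–13]. So do the orders in [14, 15] for convex polynomial systems and piecewise convex polynomials. Orders independent of the dimension are known for convex quadratic systems [16] and convex piecewise quadratic programs [17]; see also [18, 19] on a single convex polynomial. These results concern convex functions, whereas a monotone operator need not be a gradient.

Second, the standard argument turns order $q>1$ into the rate $O(n^{-1/(2q-2)})$ [20]. For the problems studied here, this falls short of the true rate even when $q$ is optimal.

**Remark 1** The step (4) evaluates $B$ outside $C$, and [1] assumes monotonicity on the whole space. This assumption is our starting point. It forces $B$ to be affine on every segment along which monotonicity holds with equality. If $B$ is monotone only on $C$, the order in (5) can be exponential in the dimension (Example 3).

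We treat finite-dimensional problems with globally monotone piecewise polynomial operators and differentiable convex piecewise polynomial constraints. Let $d_1,d_2$ be the degrees of $B,A$. Let $E_1,E_2$ be the products of the degrees of the constraints defining $C,Q$. Our results are the following.

1. A solvable VIP has an error bound of order $(d_1+1)E_1-1$, and this order is optimal. The feasible set may be curved, solutions need not be unique, and no constraint qualification is needed (Theorem 11, Example 1).
2. For a solvable SVIP the optimal order is
$$q=\max\big\{((d_1+1)E_1-1)E_2,\ ((d_2+1)E_2-1)E_1\big\} \tag{6}$$
(Theorem 12, Example 1).
3. With small step sizes and a Slater point for each of $C$ and $Q$, the method of [1] has rates whose exponents depend only on the degrees (Theorem 14). With one nonlinear constraint in each space, the rates of approach to $\Gamma$ are optimal (Example 2). In particular, the method is not linearly convergent in general.

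The constants in these estimates depend on the data. Only the exponents are independent of the dimension.

Section 2 contains preliminary results, and Section 3 states the assumptions and the algorithm. Section 4 proves the error bounds and the rates. Section 5 gives the examples, and Section 6 concludes.

## 2 Preliminaries

From now on $H,H_1,H_2$ are finite-dimensional. We write $\mathcal N_X(x)$ for the normal cone of a convex set $X$, and $s_+=\max\{s,0\}$. In all estimates the variables range over an arbitrary fixed bounded set. The notation $a\lesssim b$ means $a\le Kb$, where $K$ depends only on that set and on the data.

**Definition 1** A map on $H$ is *piecewise polynomial of degree at most $d$* if $H$ is covered by finitely many closed convex polyhedra, called *pieces*, on each of which the map agrees with a polynomial of degree at most $d$. We always take $d\ge1$.

Pieces with empty interior can be discarded, and we do so. Such a map is Lipschitz on bounded sets. So is the gradient of a continuously differentiable piecewise polynomial function.

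**Definition 2** Let $C=\{x:k_i(x)\le0,\ i=1,\dots,m\}$, with $k_i$ convex and continuously differentiable. A *Slater point* is a point of $C$ at which every nonaffine $k_i$ is negative. The *linearization* of $C$ at $x$ is the polyhedron
$$C(x)=\{y:k_i(x)+\langle k_i'(x),y-x\rangle\le0,\ i=1,\dots,m\}\supset C.$$

**Definition 3** For a polyhedron $\Theta$ and $p\in\Theta$, put $\Theta[p]=p+\mathbb R_+(\Theta-p)$.

The set $\Theta[p]$ is defined by those inequalities of $\Theta$ that are active at $p$. It contains $\Theta$ and agrees with $\Theta$ near $p$. For a given $\Theta$ there are only finitely many such sets.

We use the following standard facts; see [22] for (F1) and [23] for (F2)–(F4).

- **(F1)** (Hoffman) If finitely many affine inequalities $\ell_j\le0$ define a nonempty set $X$, then $\operatorname{dist}(x,X)\lesssim\sum_j\ell_j(x)_+$.
- **(F2)** A convex finite union of polyhedra is a polyhedron.
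- **(F3)** If finitely many finite convex functions are nowhere simultaneously negative on a nonempty convex set, then some nontrivial nonnegative combination of them is nonnegative there.
- **(F4)** If $C$ has a Slater point, then $\mathcal N_C(x)=\mathcal N_{C(x)}(x)$ for $x\in C$.
- **(F5)** If $B$ is continuous and monotone, then $VI(C,B)$ is closed and convex. Any two of its points satisfy $\langle Bx-By,x-y\rangle=0$.

**Lemma 1** *Let $\phi$ be a polynomial of degree at most $d$, nondecreasing on $[0,1]$, with $\phi(0)=0$. Then $t^d\phi(1)\le K_d\,\phi(t)$ for $0\le t\le1$, where $K_d$ depends only on $d$.*

*Proof* Write $\phi(s)=\sum_j\phi_js^j$. The polynomial $s\mapsto\phi(ts)$ is bounded in absolute value by $\phi(t)$ on $[0,1]$. By equivalence of norms, $|\phi_j|t^j\le K_d'\phi(t)$. Use $t^d\le t^j$ and sum over $j$. □

**Lemma 2** *Let $Z\subset Y$ be nonempty polytopes. There is a compact set $W\subset Y\setminus Z$ such that every $x\in Y\setminus(Z\cup W)$ has the form $x=z+t(w-z)$ with $z\in Z$, $w\in W$ and $0<t<\frac12$.*

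*Proof* Assume $Z\ne Y$. Write $Z=\{x:\ell_j(x)\le0\text{ for all }j\}$ and put $\psi=\sum_j(\ell_j)_+$. The signs of the $\ell_j$ divide $Y$ into finitely many polytopes on which $\psi$ is affine. Let $b$ be the least positive value of $\psi$ at their vertices, and set $W=\{x\in Y:\psi(x)\ge b/2\}$.

If $0<\psi(x)<b/2$, write $x$ as a convex combination of the vertices of its polytope. Grouping them gives $x=(1-t)z+tw$ with $\psi(z)=0$, $\psi(w)\ge b$ and $\psi(x)=t\psi(w)$. □

The reduction in the next proof is the one used for quadratic systems in [16]. It is a form of facial reduction [24].

**Lemma 3** *Let $\Theta$ be a polyhedron, and let $k_1,\dots,k_m$ be convex and piecewise polynomial of degrees at most $e_1,\dots,e_m$. Suppose $X=\{x\in\Theta:k_i(x)\le0\text{ for all }i\}$ is nonempty. Put $I=\{i:k_i=0\text{ on }X\}$ and $E_I=\prod_{i\in I}e_i$. Then:*

*(a) $X=\{x\in\Theta':k_i(x)\le0\text{ for }i\notin I\}$ for some polyhedron $\Theta'$;*

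*(b) $\operatorname{dist}(x,X)^{E_I}\lesssim V(x):=\operatorname{dist}(x,\Theta)+\sum_ik_i(x)_+$.*

*Proof* We use induction on $|I|$. If $I=\emptyset$, averaging gives $\bar x\in X$ with all $k_i(\bar x)<0$. Moving $P_\Theta x$ a fraction $O(V(x))$ of the way to $\bar x$ gives a point of $X$. This proves (b), and (a) is trivial.

If $I\ne\emptyset$, (F3) gives a nonempty set $I'$ and numbers $\theta_i>0$ such that $\varphi=\sum_{i\in I'}\theta_ik_i\ge0$ on $\Theta$. Then $\varphi=0$ on $X$, so $I'\subset I$. Put $e=\max_{i\in I'}e_i$ and $Z=\{x\in\Theta:\varphi(x)=0\}$. The set $Z$ is convex.

Cover $\Theta$ by finitely many polyhedra $Y\subset\Theta$ on which $\varphi$ is polynomial. A polynomial that vanishes on a convex set vanishes on its affine hull. Hence $Z\cap Y=Y\cap\operatorname{aff}(Z\cap Y)$, and $Z$ is a polyhedron by (F2). We claim that
$$\operatorname{dist}(x,Z)^e\lesssim\varphi(x)\qquad(x\in\Theta).$$
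To see this, intersect each $Y$ with a large cube. If $Y$ misses $Z$, then $\varphi$ has a positive minimum on $Y$. Otherwise apply Lemma 2 to $Z\cap Y\subset Y$. The function $\varphi$ has a positive minimum on $W$. For $x=z+t(w-z)$, convexity makes $\varphi$ nondecreasing from $z$ to $w$, so Lemma 1 gives $t^e\lesssim\varphi(x)$. The claim follows.

On $Z$, each $k_i$ with $i\in I'$ is both convex and concave, hence affine. Thus $\Theta_1=\{x\in Z:k_i(x)\le0,\ i\in I'\}$ is a polyhedron. The claim and (F1) give $\operatorname{dist}(x,\Theta_1)\lesssim V(x)^{1/e}$. Apply the induction hypothesis to $\Theta_1$ and the constraints outside $I'$, and note that $eE_{I\setminus I'}\le E_I$. □

**Lemma 4** (cf. [25]) *Let $0<\beta\le1$ and $a_n\ge0$. Suppose that, for large $n$,*
$$a_{n+1}\le(1-b_n)a_n+Kb_nn^{-\beta},\qquad \tfrac3{2n}\le b_n\le1.$$
*Then $a_n=O(n^{-\beta})$.*

*Proof* If $M\ge3K$ and $a_n\le Mn^{-\beta}$, then $a_{n+1}\le Mn^{-\beta}(1-\frac1n)\le M(n+1)^{-\beta}$. □

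## 3 Proposed Algorithm

**Assumption 5**

**Condition A.**

1. $T:H_1\to H_2$ is linear.
2. $C=\{x:k_i(x)\le0\text{ for all }i\}$ and $Q=\{y:h_j(y)\le0\text{ for all }j\}$. The finitely many functions $k_i,h_j$ are convex, continuously differentiable and piecewise polynomial. The products of their degrees are $E_1$ and $E_2$, respectively. Affine constraints contribute the factor $1$.
3. $B$ and $A$ are monotone on $H_1$ and $H_2$, and piecewise polynomial of degrees at most $d_1$ and $d_2$.
4. $\Gamma\ne\emptyset$.

We put
$$d=\max\{d_1,d_2\},\qquad N=(d+1)E_1E_2.$$

**Condition B** (used only for the algorithm).

1. Each of $C$ and $Q$ has a Slater point. No relation between these two points is required.
2. $F:H_1\to H_1$ is $\kappa$-strongly monotone and $L$-Lipschitz.
3. $\lambda_n,\mu_n\in[\underline\lambda,\bar\lambda]$, where $0<\underline\lambda\le\bar\lambda\le1$.
4. Either $\alpha_n=0$ for all $n$, or $\alpha_n=\omega/(n+n_0)$ with $\omega\ge2/\kappa$, $n_0\ge0$ and $\alpha_1\le\kappa/L^2$.

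**Algorithm 6** Choose $x_0,x_1\in H_1$. For $n\ge1$:

**Step 1.** Choose $\vartheta_n\ge0$ with $\vartheta_n\|x_n-x_{n-1}\|\le\alpha_n^2$, and set $w_n=x_n+\vartheta_n(x_n-x_{n-1})$.

**Step 2.** Compute
$$y_n=P_{Q(Tw_n)}(Tw_n-\lambda_nATw_n),\qquad z_n=y_n-\lambda_n(Ay_n-ATw_n).$$

**Step 3.** Compute
$$v_n=w_n+\gamma_nT^*(z_n-Tw_n),\qquad\gamma_n=\min\Big\{1,\frac{\|z_n-Tw_n\|^2}{2\|T^*(z_n-Tw_n)\|^2}\Big\},$$
with $\gamma_n=1$ if the denominator vanishes.

**Step 4.** Compute
$$u_n=P_{C(v_n)}(v_n-\mu_nBv_n),\qquad t_n=u_n-\mu_n(Bu_n-Bv_n).$$

**Step 5.** Set $x_{n+1}=t_n-\alpha_nFt_n$.

**Remark 2** With one constraint in each space, this is the scheme of [1], with the sign in Step 5 that is used in their analysis. Their restriction on the multipliers is replaced by the requirement that $\bar\lambda$ be small. Their self-adaptive step sizes are nonincreasing and bounded away from zero, so they are admissible when started below $\bar\lambda$. The choice $\alpha_n=0$ gives a method for the SVIP (2).

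## 4 Convergence Analysis

Up to Theorem 11 we consider a single pair $(B,C)$ in a space $H$, as in items 2 and 3 of Condition A, with $B$ of degree at most $d$. The results apply equally to $(A,Q)$. Write
$$g(x,y)=\langle Bx-By,x-y\rangle\ge0.$$
For $s\in[0,1]$ put $x_s=(1-s)p+sx$ and $a_s=(1-s)Bp+sBx$. Expanding both sides shows that, for all $b,y\in H$,
$$(1-s)\langle Bp-b,p-y\rangle+s\langle Bx-b,x-y\rangle=\langle a_s-b,x_s-y\rangle+s(1-s)g(x,p). \tag{7}$$

The first lemma is a monotone counterpart of Zarantonello's inequality for nonexpansive maps [26].

**Lemma 7** *(a) $\|Bx_s-a_s\|^2\lesssim g(x,p)$.*

*(b) Suppose instead that $B$ is only Lipschitz and monotone on a convex set that contains $x,p$ and has $x_s$ in its interior. If $g(x,p)=0$, then $Bx_s=a_s$.*

*Proof* Let $u=Bx_s-a_s$. Take $y=x_s-\sigma u$ and $b=By$ in (7), with $0<\sigma\le1$. The left side is nonnegative. If $\Lambda\ge1$ is a Lipschitz constant on a set containing these points, we obtain
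$$\sigma(1-\Lambda\sigma)\|u\|^2\le\tfrac14g(x,p).$$
Choose $\sigma=1/(2\Lambda)$ for (a), and $\sigma$ sufficiently small for (b). □

The next lemma allows us to change the base point of $g$ without losing any power of the distance.

**Lemma 8** *Let $\triangle$ be the triangle with vertices $(0,0),(1,0),(1,2)$. Let $U=(U_1,U_2)$ be a polynomial map of degree at most $d$ on $\mathbb R^2$ that is monotone on $\triangle$ and vanishes on $[0,1]\times\{0\}$. Then*
$$U_2(1,1)\le K_d\,\big(U_1(1,1)+U_2(1,1)\big),$$
*where $K_d$ depends only on $d$.*

*Proof* These maps form a closed cone in a finite-dimensional space. Put $u=(1,1)$. The linear functional $U\mapsto\langle U(u),u\rangle$ is nonnegative on the cone. By compactness, it suffices to show that it vanishes only at $U=0$.

Suppose $\langle U(u),u\rangle=0$. The open segment from $0$ to $u$ is interior to $\triangle$, so Lemma 7(b) gives $U(su)=sU(u)$. The derivative $M$ of $U$ at $0$ therefore satisfies $Mu=U(u)$ and $M(1,0)=0$. The quadratic form of $M$ is nonnegative and vanishes at two independent vectors. Hence $M$ is skew. A singular skew $2\times2$ matrix is zero, so $U(u)=0$.

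Now apply Lemma 7(b) to the segments from $u$ to $(s,0)$, where $0<s<1$. The map $U$ vanishes on all of them. They cover an open set, so $U=0$. □

**Lemma 9** *Let $Y$ be a piece of $B$, let $p\in Y$, and put $Z=\{x\in Y:g(x,p)=0\}$. Then:*

*(a) $Z$ is a polyhedron, and $Bx=Bp+J(x-p)$ on $Z$ for some skew linear map $J$;*

*(b) $\operatorname{dist}(x,Z)^{d+1}\lesssim g(x,p)$ for $x\in Y$, with a constant that may depend on $p$.*

*Proof* Translate so that $p=0$.

(a) Let $M$ be the derivative at $0$ of the polynomial that represents $B$ on $Y$. Since $Y$ has interior points, $M+M^*$ is positive semidefinite. Put $J=(M-M^*)/2$ and $Gx=Bx-B0-Jx$. Then $G$ is continuous and monotone on $H$, and $g(x,y)=\langle Gx-Gy,x-y\rangle$.

Let $x\in Z$. By Lemma 7(a), $B$ is affine on $[0,x]$, so $Bx-B0=Mx$. This is where monotonicity outside $Y$ is needed, since the segment may lie in the boundary of $Y$. It follows that $\langle Mx,x\rangle=0$, hence $(M+M^*)x=0$ and $Gx=0$.

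Thus $Z=Y\cap G^{-1}(0)$, which is convex by (F5). As $G$ is polynomial on $Y$, we get $Z=Y\cap\operatorname{aff}Z$.

(b) We first note that
$$g(w,z)>0\qquad(z\in Z,\ w\in Y\setminus Z). \tag{8}$$
Indeed, suppose $g(w,z)=0$. Since also $g(0,z)=0$, part (a) with base point $z$ gives $Bw-B0=J'w$ for a skew map $J'$. Then $g(w,0)=0$, a contradiction.

Intersect $Y$ and $Z$ with a large cube, and take $W$ from Lemma 2. By (8), $g$ has a positive minimum on $W\times Z$. This settles the case $x\in W$.

Let $x=z+t(w-z)$ with $0<t<\frac12$. Lemma 1, applied to $\phi(s)=\langle G(z+s(w-z)),w-z\rangle$, gives
$$t^{d+1}\lesssim t\phi(t)=\langle Gx,x-z\rangle.$$
Define $\Phi(s_1,s_2)=s_1z+s_2(x-z)$. Since $2t<1$, the linear map $\Phi$ sends $\triangle$ into $Y$. Lemma 8 applies to the polynomial that agrees with $\Phi^*G\Phi$ on $\triangle$, and gives
$$\langle Gx,x-z\rangle\le K_d\langle Gx,x\rangle=K_d\,g(x,0).$$
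Finally, $\operatorname{dist}(x,Z)\lesssim t$. □

The following estimate underlies both the error bounds and the rates. The residual $\rho$ enters it linearly. Only the term $\mathcal E$, which a Tseng step dissipates, appears under a root.

**Lemma 10** *Suppose that $C$ has a Slater point and that $S=VI(C,B)\ne\emptyset$. There is a polyhedron $\Theta$ with $S=\Theta\cap C$ and the following property. Let $x,y,\nu,p$ range over a bounded set, with $y\in C(x)$, $\nu\in\mathcal N_{C(x)}(y)$ and $p\in S$. Put*
$$\rho=\|By+\nu\|+\|x-y\|,\qquad\mathcal E=g(y,p)+\langle\nu,y-p\rangle.$$
*Then*
$$\operatorname{dist}(x,\Theta[p])+\sum_ik_i(x)_+\lesssim\rho+\mathcal E^{1/(d+1)}. \tag{9}$$

*Proof* Both terms of $\mathcal E$ are nonnegative. Fix $p_0$ in the relative interior of $S$. Put $I=\{i:k_i(p_0)=0\}$ and $n_i=k_i'(p_0)$.

For $i\in I$, the convex function $k_i$ attains its maximum over $S$ at $p_0$, so it vanishes on $S$. Hence $\langle n_i,p-p_0\rangle=0$ for $p\in S$. Such a point $p$ therefore minimizes $k_i-\langle n_i,\cdot\rangle$, and so
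$$k_i'(p)=n_i\qquad(i\in I,\ p\in S). \tag{10}$$

Let $\mathcal K$ be the convex cone generated by $\{n_i:i\in I\}$. Set
$$D=\{y:\langle n_i,y-p_0\rangle\le0,\ i\in I\}\supset C,\qquad\Theta=VI(D,B).$$
Since $D-p_0$ is the polar cone of $\mathcal K$, the set $\Theta$ is the zero set of
$$R(y)=\operatorname{dist}(y,D)+\operatorname{dist}(-By,\mathcal K)+|\langle By,y-p_0\rangle|.$$

*Step 1: $\sum_ik_i(x)_++R(y)\lesssim\rho+\sqrt{\mathcal E}$.*

From $y\in C(x)$ we get $k_i(x)_+\lesssim\rho$. Apply (F1) to the affine constraints and Lemma 3 to the others, none of which vanishes at the Slater point. This gives
$$\operatorname{dist}(y,C)\lesssim\sum_ik_i(y)_+. \tag{11}$$
Hence $\operatorname{dist}(y,D)\le\operatorname{dist}(y,C)\lesssim\rho$, and
$$\langle By,y-p_0\rangle\ge\langle Bp_0,y-p_0\rangle\ge-K\rho.$$
Also $\langle\nu,y-p_0\rangle\ge0$ and $\langle By+\nu,y-p_0\rangle\le K\rho$. Therefore
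$$|\langle By,y-p_0\rangle|+\langle\nu,y-p_0\rangle\lesssim\rho. \tag{12}$$

Write $\nu=\sum_i\tau_ik_i'(x)$, where $\tau_i\ge0$ and $\tau_i=0$ unless the $i$th linearized constraint is active at $y$. Let
$$D_i(c)=k_i(c)-k_i(x)-\langle k_i'(x),c-x\rangle\ge0.$$
For every $c\in C$,
$$\langle\nu,y-c\rangle=\sum_i\tau_i\big(D_i(c)+|k_i(c)|\big). \tag{13}$$
We use (13) three times.

- With $c$ a Slater point, it shows that $\tau_i$ is bounded for every nonaffine $k_i$.
- With $c=p_0$, together with (12), it gives $\tau_i\lesssim\rho$ for $i\notin I$.
- With $c=p$, it gives $\tau_iD_i(p)\le\mathcal E$.

A short gradient step from $p$ for the nonnegative function $D_i$ shows that $\|k_i'(p)-k_i'(x)\|^2\lesssim D_i(p)$. By (10), it follows that $\tau_i\|k_i'(x)-n_i\|\lesssim\sqrt{\mathcal E}$ for $i\in I$; the left side is zero when $k_i$ is affine. Thus
$$\Big\|\nu-\sum_{i\in I}\tau_in_i\Big\|\lesssim\rho+\sqrt{\mathcal E},$$
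which completes Step 1.

By (F4) we may take $x=y=p$ and $\nu=-Bp$. Then $\rho=\mathcal E=0$, so $S\subset\Theta$. Since $C\subset D$, we also have $\Theta\cap C\subset S$.

*Step 2: $\Theta$ is a polyhedron, and for each fixed $p\in\Theta$,*
$$\operatorname{dist}(y,\Theta[p])\lesssim R(y)+g(y,p)^{1/(d+1)}. \tag{14}$$

Let $Y$ be a piece containing $p$, and take $Z,J$ from Lemma 9. By (F5), $\Theta\cap Y\subset Z$. On $Z$ the map $B$ is affine. So is $y\mapsto\langle By,y-p_0\rangle$, because $J$ is skew. Hence $\Theta\cap Y$ is cut out of $Z$ by finitely many affine inequalities. By (F2) and (F5), $\Theta$ is a polyhedron. By (F1), $\operatorname{dist}(z,\Theta)\lesssim R(z)$ for $z\in Z$.

The function $R$ is Lipschitz on bounded sets, so Lemma 9(b) yields
$$\operatorname{dist}(y,\Theta)\lesssim R(y)+g(y,p)^{1/(d+1)} \tag{15}$$
on every piece containing $p$. These pieces cover a neighbourhood of $p$.

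Fix $s\in(0,1]$ so small that $y_s=p+s(y-p)$ lies in this neighbourhood for every $y$ in the given bounded set. Monotonicity gives $g(y_s,p)\le g(y,p)$. Convexity of $D$ and $\mathcal K$, Lemma 7(a), and (7) with $b=0$ and reference point $p_0$ give
$$R(y_s)\lesssim R(y)+\sqrt{g(y,p)}.$$
Since $\operatorname{dist}(y,\Theta[p])\le s^{-1}\operatorname{dist}(y_s,\Theta)$, inequality (15) at $y_s$ proves (14).

*Step 3: (14) holds uniformly for $p$ in a bounded subset of $\Theta$.*

Intersect $\Theta$ with a cube containing that subset. Write $p$ as a convex combination, with positive weights, of vertices $p_l$ of this polytope. By (F5), Lemma 7(a), and (7) with $b=By$, the function $p\mapsto g(y,p)$ is affine on $\Theta$. Hence $g(y,p_l)\le g(y,p)$ for some $l$.

Every inequality of $\Theta$ that is active at $p$ is active at $p_l$, so $\Theta[p_l]\subset\Theta[p]$. Thus (14) for the finitely many vertices implies (14) for $p$.

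Steps 1 and 3, together with $\|x-y\|\le\rho$, give (9). □

**Theorem 11** *Let $H$ be finite-dimensional, and let $B$ be monotone on $H$ and piecewise polynomial of degree at most $d$. Let $C=\{x:k_i(x)\le0,\ i=1,\dots,m\}$, where $k_i$ is convex, continuously differentiable and piecewise polynomial of degree at most $e_i$. Suppose $S=VI(C,B)\ne\emptyset$. Then, on every bounded set,*
$$\operatorname{dist}(u,S)^{(d+1)E-1}\lesssim r_B(u),\qquad E=e_1\cdots e_m.$$
*Moreover, $E$ may be replaced by $E_I=\prod_{i\in I}e_i$, where $I=\{i:k_i=0\text{ on }S\}$.*

*Proof* By Lemma 3(a), the constraints that vanish identically on $C$ can be replaced by affine ones. The new description of $C$ has a Slater point, and $E_I$ does not increase. We may therefore use Lemma 10.

Put $r=r_B(u)$, $x=y=P_C(u-Bu)$ and $\nu=u-Bu-x$. By (F4), $\nu\in\mathcal N_{C(x)}(x)$, and $\rho\lesssim r$. Let $p=P_Sx$ and $\delta=\|x-p\|$. Then
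$$\mathcal E=\langle Bx+\nu,x-p\rangle-\langle Bp,x-p\rangle\lesssim r\delta.$$

The convex set $X=\Theta[p]\cap C$ contains $S$ and agrees with $S$ near $p$. Hence $\operatorname{dist}(x,X)=\delta$. Only finitely many sets $X$ occur, and a constraint that vanishes on $X$ vanishes on $S$. Lemmas 3 and 10 give
$$\delta^{E_I}\lesssim r+(r\delta)^{1/(d+1)}.$$
According to which term is larger, either $\delta^{E_I}\lesssim r$ or $\delta^{(d+1)E_I-1}\lesssim r$. The first inequality implies the second, since $\delta$ is bounded. Finally, $\operatorname{dist}(u,S)\le r+\delta$. □

**Theorem 12** *Under Condition A, with $q$ given by (6),*
$$\operatorname{dist}(x,\Gamma)^q\lesssim r_B(x)+r_A(Tx)$$
*on every bounded set, where $r_A(y)=\|y-P_Q(y-Ay)\|$.*

*Proof* As above, we may assume that $C$ and $Q$ have Slater points. Let $S_1=VI(C,B)$ and $S_2=VI(Q,A)$. For $l=1,2$, factor $E_l=E_l'E_l''$, where $E_l'$ collects the constraints that vanish on $S_l$.

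By Lemmas 10 and 3(a), $S_l$ is the intersection of a polyhedron with the constraints counted in $E_l''$. Applying (F1) and Lemma 3(b) to the resulting description of $\Gamma$ gives
$$\operatorname{dist}(x,\Gamma)^{E_1''E_2''}\lesssim\operatorname{dist}(x,S_1)+\operatorname{dist}(Tx,S_2).$$
Theorem 11 bounds the two distances with orders $(d_l+1)E_l'-1$. It remains to note that
$$((d_1+1)E_1'-1)E_1''E_2''\le((d_1+1)E_1-1)E_2,$$
and that the same holds with the indices interchanged. □

We now turn to the algorithm.

**Lemma 13** *Let Assumption 5 hold, and let $\mathbb B$ be a closed ball centred at a point of $\Gamma$. If $\bar\lambda$ is sufficiently small, there is $c>0$ such that, whenever $w_n\in\mathbb B$,*
$$\|t_n-p\|\le\|w_n-p\|\qquad(p\in\Gamma\cap\mathbb B), \tag{16}$$
$$\operatorname{dist}(t_n,\Gamma)^2\le\operatorname{dist}(w_n,\Gamma)^2-c\operatorname{dist}(w_n,\Gamma)^N. \tag{17}$$
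*The threshold for $\bar\lambda$ depends on the data and $\mathbb B$. The constant $c$ also depends on $\underline\lambda$.*

*Proof* Consider one step $y=P_{C(x)}(x-\lambda Bx)$, $z=y-\lambda(By-Bx)$, with $x$ and $p\in VI(C,B)$ bounded and $\lambda\le1$. The point $y$ is bounded because $p\in C(x)$. Put $\nu=(x-y)/\lambda-Bx$. Then $\nu\in\mathcal N_{C(x)}(y)$ and $x-z=\lambda(By+\nu)$. With $\mathcal E$ as in Lemma 10,
$$\Delta:=\|x-p\|^2-\|z-p\|^2=\|x-y\|^2-\lambda^2\|Bx-By\|^2+2\lambda\mathcal E+2\lambda\langle Bp,y-p\rangle.$$

Since $y\in C(x)$, we have $k_i(y)_+\lesssim\|x-y\|^2$. By (11), $\langle Bp,y-p\rangle\ge-K\|x-y\|^2$, with $K$ independent of $\lambda$. For small $\bar\lambda$ it follows that
$$\Delta\ge\tfrac12\|x-y\|^2+2\lambda\mathcal E.$$
For $\lambda\ge\underline\lambda$, the vector $\nu$ is bounded and $\rho\lesssim\|x-y\|$. Lemma 10 gives
$$\operatorname{dist}(x,\Theta[p])+\sum_ik_i(x)_++\|z-x\|\lesssim\Delta^{1/(d+1)}. \tag{18}$$

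Now let $p\in\Gamma\cap\mathbb B$. Let $\Delta_2$ be the quantity $\Delta$ for Step 2 relative to $Tp$, and $\Delta_1$ the one for Step 4 relative to $p$. Expanding Step 3 gives
$$\|v_n-p\|^2=\|w_n-p\|^2-\gamma_n\Delta_2-\gamma_n\|z_n-Tw_n\|^2+\gamma_n^2\|T^*(z_n-Tw_n)\|^2\le\|w_n-p\|^2-\gamma_n\Delta_2.$$
In particular $v_n$ is bounded, and
$$\|w_n-p\|^2-\|t_n-p\|^2\ge\Delta_1+\gamma_n\Delta_2. \tag{19}$$
This proves (16). The numbers $\gamma_n$ are bounded away from zero.

Take $p=P_\Gamma w_n$, which lies in $\mathbb B$. Let $\Theta_1,\Theta_2$ be the polyhedra of Lemma 10 for the two problems, and put
$$X=\{x\in\Theta_1[p]\cap C:Tx\in\Theta_2[Tp]\cap Q\}.$$
This convex set contains $\Gamma$ and agrees with it near $p$. Hence $\operatorname{dist}(w_n,X)=\operatorname{dist}(w_n,\Gamma)$.

Apply (18) to both steps and use $\|v_n-w_n\|\lesssim\|z_n-Tw_n\|$. It follows that $w_n$ violates each inequality defining $X$ by at most $K(\Delta_1+\Delta_2)^{1/(d+1)}$. Only finitely many sets $X$ occur, so (F1) and Lemma 3 give
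$$\operatorname{dist}(w_n,\Gamma)^N\lesssim\Delta_1+\Delta_2.$$
Together with (19), this proves (17). □

**Theorem 14** *Let Assumption 5 hold. For every bounded set of starting points, the following holds when $\bar\lambda$ is sufficiently small.*

*(a) If $\alpha_n=0$, then $x_n$ converges to some $\bar x\in\Gamma$. The convergence is R-linear if $N=2$. If $N>2$, then*
$$\|x_n-\bar x\|\le Kn^{-1/(N-2)},$$
*with one constant $K$ for all the starting points.*

*(b) If $\alpha_n=\omega/(n+n_0)$, then $x_n$ converges to the solution $p^*$ of (3), and*
$$\operatorname{dist}(x_n,\Gamma)=O\big(n^{-1/(N-1)}\big),\qquad\|x_n-p^*\|=O\big(n^{-1/(2N-2)}\big).$$

*Proof* Put $\delta_n=\operatorname{dist}(x_n,\Gamma)$.

(a) Here $w_n=x_n$ and $x_{n+1}=t_n$. Choose $\mathbb B$ to contain the starting points. By (16) it contains all iterates, and (17) gives $\delta_{n+1}^2\le\delta_n^2-c\delta_n^N$. For $N=2$ this is geometric decay. For $N>2$ it implies
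$$\delta_{n+1}^{2-N}\ge\delta_n^{2-N}+c(N-2)/2$$
as long as $\delta_{n+1}>0$. Finally, (16) with $p=P_\Gamma x_n$ gives $\|x_l-x_n\|\le2\delta_n$ for all $l\ge n$.

(b) For $0\le\alpha\le\kappa/L^2$, the map $x\mapsto x-\alpha Fx$ has Lipschitz constant at most $\sqrt{1-\kappa\alpha}$. Put
$$R_1=\max\{\|x_1-p^*\|,\ 2(\alpha_1+\|Fp^*\|)/\kappa\},$$
and let $\mathbb B$ have centre $p^*$ and radius at least $R_1+\alpha_1^2$. If $\|x_n-p^*\|\le R_1$, then $w_n\in\mathbb B$ and
$$\|x_{n+1}-p^*\|\le(1-\tfrac12\kappa\alpha_n)\|x_n-p^*\|+\alpha_n^2+\alpha_n\|Fp^*\|\le R_1.$$
Thus Lemma 13 applies for all $n$.

As in the analysis of Halpern's iteration in [21], we first estimate $\delta_n$ and then the distance to $p^*$. From (17) and Steps 1 and 5, with a new constant $c\in(0,1]$,
$$\delta_{n+1}\le\delta_n-c\,\delta_n^{N-1}+K\alpha_n. \tag{20}$$
Let $\beta=1/(N-1)$. Considering the cases $\delta\ge n^{-\beta}$ and $\delta<n^{-\beta}$ shows that $\delta^{N-1}\ge n^{\beta-1}\delta-1/n$ for all $\delta\ge0$. Lemma 4 with $b_n=cn^{\beta-1}$ gives $\delta_n=O(n^{-\beta})$.

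By (3), $\langle Fp^*,p^*-x_{n+1}\rangle\le\|Fp^*\|\delta_{n+1}$. Hence
$$\begin{aligned}\|x_{n+1}-p^*\|^2&\le(1-\kappa\alpha_n)\|t_n-p^*\|^2+2\alpha_n\langle Fp^*,p^*-x_{n+1}\rangle\\&\le(1-\kappa\alpha_n)\|x_n-p^*\|^2+K\alpha_nn^{-\beta}.\end{aligned}$$
Lemma 4 with $b_n=\kappa\alpha_n$ completes the proof. □

**Remark 3** For a single VIP, the optimal error bound has order $N-1$. The standard argument [20] would turn it into the rate $n^{-1/(2N-4)}$. The exponent in Theorem 14(a) is twice as large, because (9) retains the dissipation $\mathcal E$ that the standard argument discards.

## 5 Examples

**Example 1** (The orders in Theorems 11 and 12 are optimal.) Let $d\ge1$ and $e_1,\dots,e_m\ge2$. On $\mathbb R^{m+1}$, with coordinates $\xi_0,\dots,\xi_m$, put
$$B\xi=(|\xi_0|^{d-1}\xi_0,0,\dots,0),\qquad k_i(\xi)=|\xi_i|^{e_i}-\xi_{i-1}.$$
The VIP amounts to minimizing $|\xi_0|^{d+1}$ over $C$, so $S=\{0\}$.

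For small $t>0$ set $\xi_m=t$ and $\xi_{i-1}=\xi_i^{e_i}$, so that $\xi_0=t^E$. Define $\tau_1=\xi_0^d$ and $\tau_{i+1}=\tau_ie_i\xi_i^{e_i-1}$. Then $\nu=\sum_{i=1}^m\tau_ik_i'(\xi)$ lies in $\mathcal N_C(\xi)$, and $B\xi+\nu=(0,\dots,0,\tau_{m+1})$. Since $\xi=P_C(\xi+\nu)$,
$$r_B(\xi)\le\|B\xi+\nu\|=E\,t^{(d+1)E-1},\qquad\operatorname{dist}(\xi,S)\ge t.$$
No smaller order is therefore possible in Theorem 11.

For the split problem, add further coordinates and continue the chain with constraints that define $Q$. Take $A=0$ and let $T$ be the identity. Then $\Gamma=\{0\}$. If the last coordinate of the chain is $t$, then $\xi_m=t^{E_2}$ and
$$r_B(\xi)+r_A(\xi)=O\big(t^{((d_1+1)E_1-1)E_2}\big).$$
Interchanging the two problems gives the other term of (6).

**Example 2** (The rates of approach to $\Gamma$ are optimal.) Let $d\ge1$ and $e,f\ge2$. On $\mathbb R^3$, let $T$ be the identity, $A=0$, and
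$$B(\xi,\eta,\zeta)=(|\xi|^{d-1}\xi,0,0),\qquad k=|\eta|^e-\xi,\qquad h=|\zeta|^f-\eta,\qquad Fx=x-(0,0,1).$$
Both sets have Slater points, $\Gamma=\{0\}$ and $N=(d+1)ef$. Take $\vartheta_n=0$.

For a small point with nonnegative coordinates, Steps 2–4 send $(\xi,\eta,\zeta)$ to $(\xi^+,\eta^+,\zeta^+)$, where $\mu=\mu_n$ and
$$s=\frac{(\zeta^f-\eta)_+}{2(1+f^2\zeta^{2f-2})},\qquad\hat\eta=\eta+s,\qquad\zeta^+=\zeta-f\zeta^{f-1}s,$$
$$\tau=\frac{(\hat\eta^{e}-\xi+\mu\xi^d)_+}{1+e^2\hat\eta^{2e-2}},\qquad\hat\xi=\xi-\mu\xi^d+\tau,$$
$$\eta^+=\hat\eta-e\hat\eta^{e-1}\tau,\qquad\xi^+=\hat\xi-\mu(\hat\xi^{d}-\xi^d).$$

For small $\sigma$, these steps preserve the box
$$\mathcal B_\sigma=[0,\sigma^{ef}]\times[0,\sigma^f]\times[0,\sigma].$$
Indeed, $s\le\zeta^f$ and $\tau\le\hat\eta^e$, which keeps $\zeta^+$ and $\eta^+$ nonnegative. Also $\hat\eta\le\max\{\eta,\zeta^f\}$ and $0\le\hat\xi\le\max\{\xi,\hat\eta^e\}$, and $\xi^+$ lies between $\xi$ and $\hat\xi$.

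Consider $J$ consecutive iterations that stay in $\mathcal B_\sigma$ and whose $\alpha_n$ sum to at most $2$. Summing the identities $\tau=\xi^+-\xi+\mu\hat\xi^d$ and $s=\eta^+-\eta+e\hat\eta^{e-1}\tau$ gives
$$\sum\tau\le3\sigma^{ef}+J\sigma^{def},\qquad\sum s\le3\sigma^f+e\sigma^{ef-f}\sum\tau.$$
The total decrease of $\zeta$ caused by Steps 2–4 is therefore at most
$$f\sigma^{f-1}\sum s\le O(\sigma^3)+efJ\sigma^{N-1}. \tag{21}$$

*Case 1: $\alpha_n=0$.* For large $J$, start at $(0,0,\sigma)$ with $\sigma=(4efJ)^{-1/(N-2)}$. By (21), $\|x_{J+1}\|\ge\sigma/2$. Thus the uniform rate in Theorem 14(a) is attained.

*Case 2: $\alpha_n=2/(n+n_0)$ and $x_1=0$.* Let $\beta=1/(N-1)$. By (20), $\|x_n\|\le(K\alpha_1/c)^\beta+K\alpha_1$ for all $n$, with constants independent of $n_0$. For large $n_0$, all iterates are therefore small and have nonnegative coordinates.

Put $\sigma_n=\max\{\xi_n^{1/(ef)},\eta_n^{1/f}\}$. Invariance of the boxes gives
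$$\sigma_{n+1}\le(1-\alpha_n)^{1/(ef)}\max\{\sigma_n,\zeta_n\}.$$
Suppose that $n^\beta\zeta_n\to0$. Since $2/(ef)>\beta$, this recursion implies $n^\beta\sigma_n\to0$. Hence $x_n,\dots,x_{2n}$ lie in a box $\mathcal B_\sigma$ with $\sigma=o(n^{-\beta})$.

By (21), Steps 2–4 lower $\zeta$ by $o(1)$ during these iterations, whereas Step 5 raises it by $2\log2+o(1)$. This contradicts $\zeta_n\to0$. Consequently
$$\limsup_{n\to\infty}n^{1/(N-1)}\operatorname{dist}(x_n,\Gamma)>0.$$

Continuing the powers affinely outside $[-1,1]$ makes $B,k',h'$ globally Lipschitz, as assumed in [1]. It does not affect these computations.

**Example 3** (The hypotheses cannot be dropped.)

*(a) Monotonicity on $C$ alone.* Let $\mathcal L(\xi,\tau)=\frac12\xi_0^2+\sum_{i=1}^m\tau_i(\xi_i^2-\xi_{i-1})$. The quadratic map $(\nabla_\xi\mathcal L,-\nabla_\tau\mathcal L)$ is monotone on the polyhedron $\mathbb R^{m+1}\times\mathbb R^m_+$. The origin solves its VIP, and every solution has $\xi=0$. At the points $(\xi,\tau)$ of Example 1, with $d=1$ and $e_i=2$, the map has norm $2^mt^{2^{m+1}-1}$. The order is thus at least $2^{m+1}-1$, although the degree is $2$ and $E=1$.

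*(b) Curved pieces.* The gradient of the convex function $\xi_0^2+\sum_{i=1}^m(\xi_i^2-\xi_{i-1})_+^2$ is cubic on finitely many regions bounded by quadrics. It vanishes only at $0$. On the curve $\xi_m=t$, $\xi_{i-1}=\xi_i^2$ its norm is $2t^{2^m}$, so the order is at least $2^m$.

*(c) Infinite dimension.* On $\ell_2$, the monotone map $(\xi_j)\mapsto(\xi_j/j)$ vanishes only at $0$, while its values at the unit vectors tend to $0$. No error bound holds.

## 6 Conclusion

For finite-dimensional problems with globally monotone piecewise polynomial operators and differentiable convex piecewise polynomial constraints, we determined the optimal orders of the error bounds for the VIP and the SVIP. They depend only on the degrees. The same analysis gives rates for the half-space Tseng method under separate Slater conditions and small step sizes. It also shows that this method is not linearly convergent in general.

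One gap remains. For the distance to the bilevel solution, with one nonlinear constraint in each space, Theorem 14 and Example 2 place the worst-case exponent between $1/(2N-2)$ and $1/(N-1)$. We have not determined it exactly. The constants and the threshold for the step sizes are also not explicit.
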